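# No Dimensional Coresets from Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent samples give coresets for regularized classification whose size does not depend on the dimension. We ask how much of that independence is needed. We first find the exact order of the contraction bound for Lipschitz losses of linear predictors: with $m$ samples that are only $t$-wise independent, the worst-case uniform error is $\Theta\big(1/(\sqrt t\,\log(em/t))\big)$, for all $2\le t\le m$. Pairwise independence therefore already gives no dimensional coresets, though of exponential size. We then show that the independence needed for small coresets depends on the loss. With regularizer $\|w\|^2/k$, logistic and sigmoid loss reach their near-optimal size $\tilde O(k/\varepsilon^2)$ with $t=O(k/\varepsilon)$, and this $t$ is optimal up to logarithmic factors. Hinge loss reaches its optimal size only when $t$ is a constant fraction of $m$.

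## 1 Introduction

A coreset replaces a data distribution by a few points on which every model has nearly the same loss. Let $P$ be a probability measure on the unit ball $\mathbb B$ of $\mathbb R^d$, let $\phi:\mathbb R\to[0,\infty)$ be a loss, and let $k\ge1$. The regularized objective is

$$f(w)=\int\phi(\langle x,w\rangle)\,dP(x)+\frac{\|w\|^2}{k}.$$

Points $x_1,\dots,x_m$ with weights $1/m$ form an *$\varepsilon$-coreset* when

$$\mathrm{err}:=\sup_{w\in\mathbb R^d}\frac1{f(w)}\Big|\frac1m\sum_{i=1}^m\phi(\langle x_i,w\rangle)-\int\phi(\langle x,w\rangle)\,dP(x)\Big|\le\varepsilon .$$

The standard losses are:

- *sigmoid*: $\sigma(u)=1/(1+e^u)$;
- *logistic*: $\mathrm{logistic}(u)=\log(1+e^{-u})$;
- *hinge*: $\mathrm{svm}(u)=(1-u)_+$.

Alishahi and Phillips (2024) showed that $O(k^3/\varepsilon^2)$ iid samples suffice in every dimension. Alishahi, Munteanu, Omlor and Phillips (2026) found the optimal iid sizes up to logarithmic factors.

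The first of these proofs removes $\phi$ by symmetrization and Talagrand's contraction lemma. It then bounds the remaining linear process by a second moment, a step that involves only *pairs* of samples. Is full independence a convenience of the first step, or does the coreset need it?

The question matters when the sample is selected by a hash function. A random polynomial of degree less than $t$ selects points from a data set of size $n$ with $O(t\log n)$ shared random bits, but it guarantees only that every $t$ of them are independent. The iid theorems do not apply to such a sample.

**Main Results.**

- We determine the worst-case contraction bound under $t$-wise independence up to a constant factor, for every $t$ (Theorems 1.1 and 1.4).
- Pairwise independence gives no dimensional coresets for Lipschitz losses with $\phi(0)>0$. Exponential size is unavoidable, even for smooth losses.
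- For logistic and sigmoid loss, $O(k/\varepsilon)$-wise independence suffices and is nearly necessary. At constant failure probability, our sample sizes also improve the logarithmic factors in the best known iid bounds.
- For hinge loss, a sample of optimal size must be $\Omega(m)$-wise independent.

**Table 1.** Sample sizes for success probability $0.9$. Our lower bounds are shown for $\varepsilon\le c/k^2$.

| Loss | Independence | Sample size | Reference |
|---|---|---|---|
| $\sigma$, logistic, svm | iid | $O(k^3/\varepsilon^2)$ | Alishahi and Phillips (2024) |
| $\sigma$, logistic | iid | $O(k\varepsilon^{-2}\log^3(k/\varepsilon)\log\log k)$ | Alishahi et al. (2026) |
| svm | iid | $\Theta(k^2/\varepsilon^2)$ | Alishahi et al. (2026) |
| $\sigma$ | $t\ge Ck/\varepsilon$ | $O(k/\varepsilon^2)$ | Thm 1.3 |
| logistic | $t\ge Ck/\varepsilon$ | $O(k\varepsilon^{-2}\sqrt{\log(k/\varepsilon)})$ | Thm 1.3 |
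| $\sigma$, logistic | $t\le ck/\varepsilon$ | $t\exp\Omega\big((k/(\varepsilon t))^{2/5}\big)$ | Thm 1.4 |
| svm | $t\le ck^2/\varepsilon^2$ | $t\exp\Omega\big((k/(\varepsilon\sqrt t))^{2/3}\big)$ | Thm 1.4 |
| worst Lipschitz loss | $t\le ck^2/\varepsilon^2$ | $t\exp\Theta\big(k/(\varepsilon\sqrt t)\big)$ | Thms 1.2, 1.4 |

### 1.1 Preliminaries

A *$t$-wise independent sample from $Q$* is a sequence $z_1,\dots,z_m$ in which any $t$ entries are iid with law $Q$. Throughout, $2\le t\le m$ and

$$\Lambda=\log(em/t),\qquad \Delta a=\frac1m\sum_{i=1}^m a(z_i)-\int a\,dQ .$$

The letters $c,C$ denote positive absolute constants. We write $\gamma\sim N(0,1)$ and $g\sim N(0,I)$. For a function $a$, the norm $\|a\|_2$ is taken in $L^2(Q)$, and $\|a\|_{\psi_1}=\inf\{b>0:\int e^{|a|/b}dQ\le2\}$. Gaussian smoothing is $H_\tau F(u)=\mathbb E F(u+\sqrt\tau\gamma)$.

We use five standard facts.

**(F1) Bernstein's moment inequality** (Boucheron et al., 2013, Chapter 2). If the sample is iid and $\int|a|^ndQ\le\frac12 n!\,VM^{n-2}$ for all $n\ge2$, then $(\mathbb E|\Delta a|^q)^{1/q}\le C(\sqrt{qV/m}+qM/m)$ for $q\ge2$.

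**(F2) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). For a seminorm $|\cdot|$, the ball $\mathbb B$ is covered by $\exp(C(\mathbb E|g|/\delta)^2)$ sets of $|\cdot|$-diameter $\delta$.

**(F3) Majorizing measure theorem** (Talagrand, 2014, Chapter 2). The index set of a centered Gaussian process $(X_w)$ has nested partitions $\mathcal A_n$, with at most $2^{2^n}$ cells, such that $\sup_w\sum_n2^{n/2}\operatorname{diam}\mathcal A_n(w)\le C\,\mathbb E\sup_w X_w$. Here $\mathcal A_n(w)$ is the cell of $w$, and diameters use the $L^2$ distance of the process.

**(F4) Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). Let $F$ be a polynomial of degree at most $t$ on the uniform Boolean cube. Then $\|F\|_2\le e^t\|F\|_1$, and its degree-$j$ part satisfies $\|F^{=j}\|_2\le(p-1)^{-j/2}\|F\|_p$ for $1<p\le2$. A polynomial of degree at most $D$ in a Gaussian variable satisfies $\|F\|_2\le3^D\|F\|_1$.

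**(F5) Bernstein's derivative inequality.** If a Schwartz function $K$ has Fourier transform supported in $[-\Omega,\Omega]$, then $\|K'\|_{L^1(\mathbb R)}\le\Omega\|K\|_{L^1(\mathbb R)}$.

### 1.2 Our Contributions

Our first theorem replaces the contraction step.

**Theorem 1.1.** *Let $z_1,\dots,z_m$ be a $t$-wise independent sample from $Q$. Let $v(z)\in\mathbb B$ and $h(z,u)\in\mathbb R$ be measurable, with $h(z,\cdot)$ $1$-Lipschitz and $h(z,0)=0$. Then*

$$\mathbb E\sup_{\|w\|\le1}\big|\Delta\, h(\cdot,\langle v(\cdot),w\rangle)\big|\le\frac{C}{\sqrt t\,\Lambda}.$$

At $t=m$ this is the classical bound $C/\sqrt m$. At $t=2$ it is $C/\log m$. The dependence of $h$ on $z$ allows for Rademacher signs and importance weights.

**Coresets.** In the next two theorems, $P$ is any distribution on $\mathbb B$, and the sample is any $t$-wise independent sample from $P$. Markov's inequality turns the bounds into coreset guarantees.

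**Theorem 1.2.** *If $\phi\ge0$ is $1$-Lipschitz and $\phi(0)\ge1/4$, then $\mathbb E\,\mathrm{err}\le Ck/(\sqrt t\,\Lambda)$.*

For the two smooth losses, the cost of limited independence falls from $1/\sqrt t$ to $1/t$.

**Theorem 1.3.** *Put $A=1$ for $\phi=\sigma$, and $A=1+\sqrt{2\log m}$ for $\phi=\mathrm{logistic}$. If $m\ge Ak$, then*

$$\mathbb E\,\mathrm{err}\le C\Big(\frac{k}{t\Lambda^2}+\sqrt{\frac{Ak}{m}}\Big).$$

**Lower bounds.** Both powers of $t$ are correct.

**Theorem 1.4.** *There is an absolute $m_0$ such that the following holds for all $m\ge m_0$, $2\le t\le m$ and $k\ge1$. In each case below there are a distribution $P$ on the unit ball in dimension $O(t\Lambda)$ and a $t$-wise independent sample from it for which, with probability at least $0.9$:*

*(a) $\mathrm{err}\ge c\min\{\Lambda^{-1/2},\,k/(\sqrt t\Lambda)\}$, for some non-increasing $1$-Lipschitz $\phi\ge0$ with $\phi(0)\ge1/4$. Moreover, for $v(x)=x$ and $h(x,u)=\phi(1-u)$, the supremum in Theorem 1.1 is at least $c/(\sqrt t\Lambda)$.*

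*(b) $\mathrm{err}\ge c\min\{\Lambda^{-1},\,k/(\sqrt t\Lambda^{3/2})\}$, for $\phi=\mathrm{svm}$.*

*(c) $\mathrm{err}\ge c\min\{\Lambda^{-1},\,k/(t\Lambda^{5/2})\}$, for $\phi=\sigma$ and for $\phi=\mathrm{logistic}$.*

**The independence needed.** Suppose $m$ is polynomial in $k/\varepsilon$ and at least the size given by our upper bounds, and suppose $\varepsilon\le c/\log m$. Then the least $t$ that guarantees an $\varepsilon$-coreset is $\tilde\Theta(k/\varepsilon)$ for sigmoid and logistic loss. For hinge loss it is $\tilde\Theta(k^2/\varepsilon^2)$.

For hinge loss with $m=O(k^2/\varepsilon^2)$, apply (b) with $t=\lceil\eta m\rceil$ and a small constant $\eta$. This shows that $t=\Omega(m)$ is necessary once $\varepsilon$ is below a constant.

## 2 Proofs of Main Results

For the upper bounds we append one coordinate so that $\|v(z)\|=1$. In the coreset setting, $v(x)=(x,\sqrt{1-\|x\|^2})$, and models get a zero last coordinate. Write $F_w(z)=F(z,\langle v(z),w\rangle)$. Smoothing the loss is then the same as perturbing the model:

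$$(H_{1/\lambda}F)_w=\mathbb E_G F_{w+G},\qquad G\sim N(0,I/\lambda).\tag{1}$$

### 2.1 Proof of Theorems 1.1 and 1.2

Limited independence controls the first $t$ moments of a single average. By (1), those moments will control the supremum for a smoothed loss. We then approximate any Lipschitz loss by a smoothed one.

**Lemma 2.1.** *For even $q$ with $2\le q\le t$, the norm $(\mathbb E|\Delta a|^q)^{1/q}$ is at most $C$ times each of*

$$\sqrt{\tfrac qm}\|a\|_2+\tfrac qm\|a\|_\infty,\qquad \sqrt{\tfrac qm}\|a\|_2+\big(\tfrac qm\big)^{3/4}\|a\|_{\psi_1},\qquad\sqrt{\tfrac qm}\|a\|_{\psi_1}.$$

*Proof.* Expanding $(\Delta a)^q$ shows that its mean is the same as for an iid sample. The first bound is then (F1).

For the second, let $\|a\|_{\psi_1}=1$ and $M=2\log(em/q)\ge2$. Split at $|a|=M$ and use $y^n\le2^nn!\,e^{y/2}$ to get

$$\int|a|^ndQ\le M^{n-2}\|a\|_2^2+2^{n+1}n!\,e^{-M/2}\le\tfrac12n!\,M^{n-2}\big(\|a\|_2^2+8q/m\big).$$

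Apply (F1), noting that $M\le C(m/q)^{1/4}$. The third bound follows from the second. ∎

**Lemma 2.2.** *Let $Y,N\ge0$ be measurable, $G\sim N(0,I/\lambda)$, $q\ge2$ and $p=q/(q-1)$. For every vector $b$,*

$$\mathbb E\big[Y(b+G)N(b+G)\big]\le e^{\lambda\|b\|^2/q}\,\big(\mathbb E\,Y(G)^q\big)^{1/q}\,\big(\mathbb E\,N(pb+G)^p\big)^{1/p}.$$

*Proof.* The density of $b+G$ relative to $G$ is $\rho_b(y)=e^{\lambda\langle b,y\rangle-\lambda\|b\|^2/2}$, and $\rho_b^p=e^{p(p-1)\lambda\|b\|^2/2}\rho_{pb}$. Apply Hölder's inequality to $Y\cdot(N\rho_b)$ and use $(p-1)/2\le1/q$. ∎

**Lemma 2.3.** *If $F(z,\cdot)$ is $1$-Lipschitz, $F(z,0)=0$ and $\lambda\ge t$, then*

$$\mathbb E\sup_{w\in\mathbb B}|\Delta(H_{1/\lambda}F)_w|\le Ce^{8\lambda/t}/\sqrt m .$$

*Proof.* Let $q=2^L$ be the largest power of two that is at most $t$. We chain through $L$ levels and use Lemma 2.2 for what remains.

*Partitions.* Define the seminorms $|w|_2=\|\langle v,w\rangle\|_2$ and $|w|_\psi=\|\langle v,w\rangle\|_{\psi_1}$. The variable $U=\int e^{\langle v,g\rangle^2/4}dQ\ge1$ has mean $\sqrt2$. Since $|y|\le1+y^2/4$, Jensen's inequality gives $|g|_\psi\le\log_2(eU)$. Hence $\mathbb E|g|_\psi^2\le C$.

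By (F2), for each $n\ge0$ there is a partition of $\mathbb B$ into at most $2^{2^n}$ cells of $|\cdot|_\psi$-diameter at most $C2^{-n/2}$. Next, let $\Sigma=\int vv^\top dQ$. The process $\langle\Sigma^{1/2}g,w\rangle$ has metric $|\cdot|_2$, and its expected supremum on $\mathbb B$ is at most $\sqrt{\operatorname{tr}\Sigma}=1$. So (F3) applies.

Taking common refinements gives nested partitions $\mathcal B_n$, with $\mathcal B_0=\{\mathbb B\}$ and $|\mathcal B_n|\le8^{2^n}$, such that for all $w$

$$\operatorname{diam}_\psi\mathcal B_n(w)\le C2^{-n/2},\qquad\sum_n2^{n/2}\operatorname{diam}_2\mathcal B_n(w)\le C .$$

Fix a point in each cell. Let $\pi_nw$ be the point of $\mathcal B_n(w)$, with $\pi_0w=0$.

*The first $L$ levels.* For $1\le n\le L$, Lemma 2.1 bounds the $L^{2^n}$ norm of $\Delta(F_{\pi_nw}-F_{\pi_{n-1}w})$ by

$$e_n(w)=C\sqrt{2^n/m}\,\operatorname{diam}_2\mathcal B_{n-1}(w)+C(2^n/m)^{3/4}2^{-n/2}.$$

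Since $2^L\le m$, we have $\sum_{n\le L}e_n(w)\le C/\sqrt m$. Level $n$ has at most $8^{2^n}$ increments. For $y\ge16$, the probability that some increment exceeds $y\,e_n(w)$ is therefore at most $\sum_{n\ge1}(8/y)^{2^n}\le128/y^2$. Integrating over $y$ gives

$$\mathbb E\sup_w|\Delta F_{\pi_Lw}|\le C/\sqrt m.\tag{2}$$

*The remainder.* Put $N(y)=|y|_\psi+t^{-1/2}$. For each of the at most $8^q$ points $a\in\pi_L\mathbb B$, set $Y_a(y)=|\Delta(F_{a+y}-F_a)|/N(y)$. Define

$$Y^*=\Big(\sum_a\mathbb E_G\,Y_a(G)^q\Big)^{1/q}.$$

Lemma 2.1, Fubini's theorem and Jensen's inequality give $\mathbb E\,Y^*\le C\sqrt{t/m}$.

Given $w$, let $a=\pi_Lw$ and $b=w-a$. Then $\|b\|\le2$ and $|b|_\psi\le C/\sqrt t$. Since $p\le2$ and $\lambda\ge t$, also $(\mathbb E\,N(pb+G)^p)^{1/p}\le C/\sqrt t$. By (1) and Lemma 2.2,

$$|\Delta((H_{1/\lambda}F)_w-F_a)|\le Ce^{4\lambda/q}\,Y^*/\sqrt t .$$

This holds for all $w$ at once. Take expectations, use $q>t/2$, and add (2). ∎

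*Proof of Theorem 1.1.* Fix a real even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Set

$$\Omega=\sqrt t\,\Lambda/16,\qquad\lambda=t(1+\Lambda/64),\qquad K_\Omega(u)=\Omega K(\Omega u).$$

Convolutions are taken in the variable $u$. The kernel $K$ has integral $1$, and its higher moments vanish. Taylor's formula therefore gives

$$\eta:=\|h-K_\Omega*h\|_\infty\le C\min\{\Omega^{-1},\ \|h'''\|_\infty\Omega^{-3}\},$$

where the second entry is omitted if $h$ is not smooth.

Define $J$ by $\widehat J(\xi)=\widehat K(\xi/\Omega)e^{\xi^2/(2\lambda)}$, and let $F=J*h$. Then $H_{1/\lambda}F=K_\Omega*h$. Expanding the exponential and using (F5),

$$\|J\|_{L^1}\le\sum_{j\ge0}\frac{\|K_\Omega^{(2j)}\|_{L^1}}{(2\lambda)^jj!}\le Ce^{\Omega^2/(2\lambda)}\le Ce^{\Lambda/8}.$$

Thus $F$ is $Ce^{\Lambda/8}$-Lipschitz. Put $\bar F(z,u)=F(z,u)-F(z,0)$. The function $h_w=h_w-h_0$ is uniformly within $2\eta$ of $(H_{1/\lambda}\bar F)_w-(H_{1/\lambda}\bar F)_0$. Since $8\lambda/t=8+\Lambda/8$, Lemma 2.3 yields

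$$\mathbb E\sup_{w\in\mathbb B}|\Delta h_w|\le4\eta+\frac{Ce^{\Lambda/4}}{\sqrt m}\le4\eta+\frac{Ce^{-\Lambda/4}}{\sqrt t}.\tag{3}$$

Both terms are $O(1/(\sqrt t\Lambda))$. ∎

*Proof of Theorem 1.2.* Theorem 1.1 with $h(u)=(\phi(Ru)-\phi(0))/R$ gives $\mathbb E\sup_{\|w\|\le R}|\Delta\phi_w|\le CR/(\sqrt t\Lambda)$. On the ball $\|w\|\le1/8$ we have $f\ge1/8$. On the shell $R/2\le\|w\|\le R$ we have $f\ge R^2/(4k)$. Divide by these bounds and sum over $R=2^i/8$, $i\ge1$. ∎

### 2.2 Proof of Theorem 1.3

For models of small norm we need a bound that shrinks with the loss.

**Lemma 2.4.** *Let $t\ge4$ and $\lambda>0$, and let $F:\mathbb R\to\mathbb R$ be bounded and continuous. There is a random variable $Y$ with $\mathbb E\,Y\le C$ such that, for all $w$ with $\lambda\|w\|^2\le t$,*

$$|\Delta(H_{1/\lambda}F)_w|\le Y\Big(\sqrt{\frac{\kappa V}{m}}+\frac{\kappa\|F\|_\infty}{m}\Big),$$

*where $\kappa=1+\lambda\|w\|^2$ and $V=\int(H_{1/\lambda}(F^2))_w\,dP$.*

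*Proof.* Assume $F\ne0$. For each power of two $q\in[4,t]$, put

$$N_q(y)=\sqrt{q/m}\,\|F_y\|_2+q\|F\|_\infty/m,\qquad Y_q(y)=|\Delta F_y|/N_q(y).$$

Let $Y_q^*=(\mathbb E_GY_q(G)^q)^{1/q}$. Lemma 2.1 gives $\mathbb E(Y_q^*)^q\le C^q$. Markov's inequality and a union bound then give $\mathbb E\max_qY_q^*\le C$.

Given $w$, take the largest power of two $q\le\max\{4,\lambda\|w\|^2\}$. Then $q\le4\kappa$ and $\lambda\|w\|^2\le2q$. Lemma 2.2, applied to $Y_q^2$ with $N=1$ and exponent $q/2$, gives $\mathbb E_GY_q(w+G)^2\le e^4(Y_q^*)^2$. Also $\mathbb E_G\|F_{w+G}\|_2^2=V$. The claim follows from (1) and Cauchy–Schwarz, with $Y=C\max_qY_q^*$. ∎

From now on $\phi$ is $\sigma$ or logistic. Both are $1$-Lipschitz and satisfy $|\phi'''|\le1$ and $|\phi'|\le\phi$. In particular $\phi(u+s)\le e^{|s|}\phi(u)$. We will use

$$H_\tau\phi\le C\phi\quad(\tau\le1),\qquad e^{-|u|}\le2\phi(u),\qquad1+\|w\|^2\le Ckf(w).\tag{4}$$

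The last inequality holds because $f(w)\ge\phi(1)$ when $\|w\|\le1$.

**Lemma 2.5.** *There are real functions $F_n$ with $|F_n(u)|\le Ce^{-n}e^{-|u|/2}$ and*

$$\phi=H_1\phi+\sum_{n\ge1}H_{1/(4n)}F_n .$$

*Proof.* The function $r=\phi-H_1\phi=-\frac12\int_0^1H_\tau\phi''d\tau$ has Fourier transform $-(1-e^{-\xi^2/2})\xi^{-2}\widehat{\phi''}(\xi)$. For logistic loss, $\widehat{\phi''}(\xi)=\pi\xi/\sinh(\pi\xi)$. For $\sigma$ it is $-i\xi$ times this. So $\widehat r$ is analytic on $|\operatorname{Im}\xi|\le1/2$ and is bounded there by $Ce^{-2|\operatorname{Re}\xi|}$.

The even entire functions

$$\chi_n(\xi)=\frac1{\sqrt{2\pi}}\int_{n-1\le|s|<n}e^{-(\xi-s)^2/2}ds$$

sum to $1$. Define $\widehat F_n=\widehat r\,\chi_n\,e^{\xi^2/(8n)}$. This gives the stated decomposition.

For $a=\operatorname{Re}\xi$ and $n-1\le|s|<n$,

$$\frac{a^2}{8n}\le\frac{(a-s)^2}4+\frac n4,\qquad-2|a|\le-2(n-1)+2|a-s| .$$

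Hence $|\widehat F_n|$ has integral at most $Ce^{-n}$ along every horizontal line in the strip, with Gaussian decay at infinity. Shifting the inversion integral to $\operatorname{Im}\xi=\pm1/2$ gives the bound on $F_n$. ∎

*Proof of Theorem 1.3.* Let $R_0=\sqrt{t/(4\Lambda)}$.

*Large models.* Apply (3) to $h(u)=(\phi(Ru)-\phi(0))/R$, for which $\|h'''\|_\infty\le R^2$. Summing over the shells with $R=2^iR_0$, the models with $\|w\|\ge R_0$ contribute to $\mathbb E\,\mathrm{err}$ at most

$$\sum_R\frac{Ck}{R^2}\Big(\min\Big\{\frac R\Omega,\frac{R^3}{\Omega^3}\Big\}+\frac{Re^{-\Lambda/4}}{\sqrt t}\Big)\le\frac{Ck}{\Omega^2}+\frac{Ck\sqrt\Lambda\,e^{-\Lambda/4}}t\le\frac{Ck}{t\Lambda^2}.$$

If $t<4$, then $R_0<1$ and $f\ge cR_0^2/k$ on the remaining ball. That ball is then covered by the term $R=R_0$ of the same sum, and we are done. So assume $t\ge4$ and $0<\|w\|\le R_0$. We bound the terms of Lemma 2.5.

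*The terms $F_n$.* Put $y=t/(4\|w\|^2)\ge\Lambda$. For $n\le y$, Lemma 2.4 applies with $\lambda=4n$. By (4), $V\le Ce^{-2n}f(w)$ and $\kappa\le Cnkf(w)$. Therefore

$$|\Delta(H_{1/(4n)}F_n)_w|\le CY_n\,ne^{-n}\sqrt{k/m}\,f(w).$$

The variables $Y_n$ do not depend on $w$, and $\mathbb E\sum_nY_nne^{-n}\le C$.

The terms with $n>y$ total at most $Ce^{-y}$ for every sample. Since $f(w)\ge t/(4ky)$, their relative error is at most $C(k/t)ye^{-y}\le Ck/(t\Lambda^2)$.

*The term $H_1\phi$ for $\sigma$.* Use Lemma 2.4 with $F=\sigma$ and $\lambda=1$. Since $\sigma^2\le\sigma$, (4) gives relative error at most $CY\sqrt{k/m}$.

*The term $H_1\phi$ for logistic loss.* This loss is unbounded, so we split it further. Put $\phi_0=\phi$ and $\phi_j(u)=(-u-A2^j)_+$ for $j\ge1$. Let

$$E_j=\phi_j-H_{3\cdot4^j}\phi_{j+1},\qquad\text{so that}\quad\|E_j\|_\infty\le CA2^j .$$

Let $L\ge1$ be the least integer with $2^L\ge\|w\|$. Then $4^L\le Ckf(w)$, and telescoping gives

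$$H_1\phi=\sum_{j=0}^{L-1}H_{4^j}E_j+H_{4^L}\phi_L .$$

Our choice of $A$ ensures $\mathbb E(\gamma-A+1)_+\le1/m$. On $|u|\le2^L$, the last term is thus between $0$ and $2^L/m\le Ckf(w)/m$.

In the same way, $H_{4^j}\phi_j(u)\le(-u)_++2^j/m$ for $j\ge1$. Together with (4) and $m\ge k$, this gives $\int(H_{4^j}\phi_j)_w\,dP\le Cf(w)$ for $0\le j\le L$. Moreover,

$$H_{4^j}(E_j^2)\le\|E_j\|_\infty\big(H_{4^j}\phi_j+H_{4^{j+1}}\phi_{j+1}\big).$$

For $j<L$, Lemma 2.4 therefore applies to $E_j$ with $\lambda=4^{-j}$, $V\le CA2^jf(w)$ and $\kappa\le C4^{-j}kf(w)$. Since $m\ge Ak$,

$$|\Delta(H_{4^j}E_j)_w|\le CY'_j\,2^{-j/2}\sqrt{Ak/m}\,f(w).$$

The variables $Y_j'$ do not depend on $w$ and have bounded means. Summing over $j$ completes the proof. ∎

### 2.3 Proof of Theorem 1.4

We plant a direction along which the sample has the wrong distribution. We then change the joint law slightly so that the sample becomes exactly $t$-wise independent. The first lemma is a level-by-level form of Theorem 1.1 of O'Donnell and Zhao (2018), and it uses their duality argument.

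**Lemma 2.6.** *Let $\mu$ be a distribution on $\{\pm1\}^m$, and let $\widehat\mu(S)=\mathbb E_{\varrho\sim\mu}\prod_{i\in S}\varrho_i$. Put*

$$W_j=\sum_{|S|=j}\widehat\mu(S)^2,\qquad\delta=\sum_{j=1}^t(e^4t/j)^{j/2}\sqrt{W_j}.$$

*Then some distribution $\nu$ of $t$-wise independent uniform signs is within total variation $\delta$ of $\mu$.*

*Proof.* Assume $\delta>0$. It suffices to find a distribution $\mu'$ with $\widehat{\mu'}(S)=-\widehat\mu(S)/\delta$ for $1\le|S|\le t$, since then $\nu=(\mu+\delta\mu')/(1+\delta)$ works.

If there is none, a separating hyperplane gives a polynomial $F=1+\sum_{1\le|S|\le t}a_S\prod_{i\in S}\varrho_i$ that is nonnegative on the cube and has $\sum_Sa_S\widehat\mu(S)>\delta$. Then $\|F\|_1=1$, so $\|F\|_2\le e^t$ by (F4).

For $p=1+j/t$, interpolation gives $\|F\|_p\le\|F\|_2^{2(p-1)/p}\le e^{2j}$. By (F4) again, $\|F^{=j}\|_2\le(e^4t/j)^{j/2}$. Cauchy–Schwarz on each level now gives $\sum_Sa_S\widehat\mu(S)\le\delta$, a contradiction. ∎

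**Lemma 2.7.** *Let $D\ge\Lambda+12$ be an integer and $d=9tD$. Let $\zeta:\mathbb R\to[-1,1]$ be orthogonal under $N(0,1)$ to all polynomials of degree less than $D$. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Given $\theta$, draw $y_1,\dots,y_m$ iid with density $1+\frac12\zeta(\langle y,\theta\rangle)$ relative to $N(0,I_d)$. Then the law of $(y_1,\dots,y_m)$ is within total variation $0.02$ of that of a $t$-wise independent sample from $N(0,I_d)$.*

*Proof.* Draw $2m$ standard Gaussian vectors $g_i^+,g_i^-$, independent of each other and of $\theta$. Then draw independent signs $\varrho_i$ with means

$$b_i(\theta)=\tfrac12\big(\zeta(\langle g_i^+,\theta\rangle)-\zeta(\langle g_i^-,\theta\rangle)\big).$$

Since $\mathbb E\zeta(\gamma)=0$, the selected vectors $g_i^{\varrho_i}$ have exactly the planted law. Let $\mu$ be the law of the signs given the $2m$ vectors, so that $\widehat\mu(S)=\mathbb E_\theta\prod_{i\in S}b_i(\theta)$.

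Let $\zeta_n$ be the normalized Hermite coefficients of $\zeta$. For fixed $\theta,\theta'$,

$$|\mathbb E\,b_1(\theta)b_1(\theta')|=\tfrac12\Big|\sum_{n\ge D}\zeta_n^2\langle\theta,\theta'\rangle^n\Big|\le|\langle\theta,\theta'\rangle|^D .$$

Take $\theta'$ to be an independent copy of $\theta$. Khintchine's inequality gives $\mathbb E|\langle\theta,\theta'\rangle|^{jD}\le(jD/d)^{jD/2}$. Hence $\mathbb E\,W_j\le(em/j)^j(j/(9t))^{jD/2}$, and

$$\mathbb E\,\delta\le\sum_{j=1}^t\Big[e^{4+\Lambda}\,3^{-D}(j/t)^{D/2-2}\Big]^{j/2}\le\sum_{j\ge1}e^{-4j}<0.02 .$$

Now draw the signs from the distribution $\nu$ of Lemma 2.6 instead. To make this choice measurable, take the feasible $\nu$ of least Euclidean norm. The joint law changes by at most $\mathbb E\,\delta$ in total variation. Any $t$ of the new signs are uniform and independent of the $2m$ vectors. So any $t$ selected vectors are iid standard Gaussians. ∎

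It remains to choose $\zeta$ so that the loss detects it. Let

$$\mathcal E_D(h)=\min_{\deg p<D}\mathbb E|h(\gamma)-p(\gamma)| .$$

By $L^1$–$L^\infty$ duality, some $\zeta$ as in Lemma 2.7 has $\mathbb E\,\zeta(\gamma)h(\gamma)=\mathcal E_D(h)$.

Put $\omega=3\sqrt D$ and $\beta=C_0\omega$. We use four $1$-Lipschitz functions that vanish at $0$:

$$h_1(u)=\frac12\Big(u_++\frac{\sin(\omega u_+)}{\omega}\Big),\qquad h_2(u)=u_+,$$

$$h_3(u)=\frac{\mathrm{logistic}(-\beta u)-\log2}{\beta},\qquad h_4(u)=\frac{\sigma(-\beta u)-1/2}{\beta}.$$

**Lemma 2.8.** *For a suitable absolute $C_0$ and all large $D$, we have $\mathcal E_D(h_1)\ge c/\sqrt D$, and $\mathcal E_D(h_i)\ge c/D$ for $i=2,3,4$.*

*Proof.* Let $p$ be a best approximation to $h=h_i$. Then $\|p\|_1\le2\|h\|_1\le2$, so $\|p\|_2\le2\cdot3^D$ by (F4). The projection of $e^{i\omega\gamma}$ onto polynomials of degree less than $D$ has squared norm

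$$e^{-\omega^2}\sum_{n<D}\frac{\omega^{2n}}{n!}\le e^{D-9D(1-1/e)}\le e^{-4.6D}.$$

Thus $|\mathbb E\,p(\gamma)e^{i\omega\gamma}|\le2e^{-D}$, and

$$\mathcal E_D(h)\ge|\mathbb E\,h(\gamma)e^{i\omega\gamma}|-2e^{-D}.\tag{5}$$

Integration by parts gives

$$\mathbb E\,\mathbf 1_{\gamma>0}\,e^{i\omega\gamma}=\frac{i}{\sqrt{2\pi}\,\omega}+O(\omega^{-2}),\qquad\mathbb E\,\gamma_+e^{i\omega\gamma}=\frac{-1}{\sqrt{2\pi}\,\omega^2}+O(\omega^{-3}).$$

The first identity, used at frequency $2\omega$, also gives $\mathbb E\sin(\omega\gamma_+)e^{i\omega\gamma}=i/4+O(1/\omega)$. With (5), this settles $h_1$ and $h_2$.

Up to additive constants, $h_3$ and $h_4$ are within $C/\beta^2$ in Gaussian $L^1$ of $u_+$ and $\mathbf 1_{u>0}/\beta$, respectively. The constants contribute only $O(e^{-\omega^2/2})$ to (5). For large $C_0$, the error $C/(C_0\omega)^2$ is less than half of either main term. ∎

*Proof of Theorem 1.4.* Take $D=\lceil\Lambda\rceil+D_0$ for a large absolute integer $D_0$, and let $d=9tD$. Then $D=\Theta(\Lambda)$. Map $y\in\mathbb R^d$ into the unit ball of $\mathbb R^{d+1}$ by

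$$\bar y=y\,\mathbf 1_{\|y\|^2\le4d},\qquad x(y)=\Big(\frac12,\frac{\bar y}{4\sqrt d}\Big).$$

Let $P$ be the law of $x(g)$. Fix $h=h_i$ and its dual function $\zeta$, and put $a_\theta(y)=h(\langle\bar y,\theta\rangle)$.

Since $\Pr(\|g\|^2>4d)\le e^{-d/2}$, the planted mean of $a_\theta$ exceeds its Gaussian mean by

$$\tfrac12\mathbb E\,\zeta(\langle g,\theta\rangle)a_\theta(g)\ge\tfrac12\mathcal E_D(h)-e^{-d/4}.$$

Its planted second moment is at most $3/2$. By Chebyshev's inequality, with probability at least $0.94$ the planted sample satisfies

$$\max_\theta\Big[\frac1m\sum_ia_\theta(y_i)-\mathbb E\,a_\theta(g)\Big]\ge\tfrac12\mathcal E_D(h)-e^{-d/4}-\frac5{\sqrt m}\ge\tfrac14\mathcal E_D(h).\tag{6}$$

The last step uses Lemma 2.8, with $D_0$ and then $m_0$ chosen large.

Event (6) depends only on the sample. So it has probability at least $0.92$ for the $t$-wise independent sample of Lemma 2.7. The image of that sample under $x(\cdot)$ is a $t$-wise independent sample from $P$. Let $\theta$ attain the maximum in (6), and write $u=\langle\bar y,\theta\rangle$.

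*(a) and (b).* For $i=1,2$, let $\phi(s)=h_i(4\sqrt d(1-s))/(4\sqrt d)$. For $i=2$ this is the hinge loss. For $i=1$ it is nonnegative, non-increasing and $1$-Lipschitz, with $\phi(0)\ge1/4$.

At $w=(2,-\theta)$ the loss equals $h_i(u)/(4\sqrt d)$, and $f(w)\le1/(4\sqrt d)+5/k$. Hence

$$\mathrm{err}\ge c\,\mathcal E_D(h_i)\min\{1,k/\sqrt d\}.$$

Lemma 2.8 gives both relative bounds. For the additive claim in (a), the unit vector $w=(0,\theta)$ has error at least $\mathcal E_D(h_1)/(16\sqrt d)\ge c/(\sqrt t\Lambda)$.

*(c).* At $w=(0,-4\beta\sqrt d\,\theta)$ the loss equals $\phi(0)+\beta h_i(u)$, with $i=3$ or $4$. Also $f(w)\le2\beta+16\beta^2d/k$. Hence

$$\mathrm{err}\ge\frac cD\min\Big\{1,\frac{k}{\beta d}\Big\}.$$

Since $\beta d=\Theta(t\Lambda^{3/2})$, this is the claim. ∎

## 3 Conclusion

Pairwise independence is enough to remove the dimension from a classification coreset. Keeping the coreset small takes about $k/\varepsilon$-wise independence for sigmoid and logistic loss, and about $k^2/\varepsilon^2$-wise independence for hinge loss.

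The contraction rate is tight up to constants for the class of Lipschitz losses. For the three named losses, a factor $\sqrt\Lambda$ remains between the upper and lower bounds on the error caused by dependence. Their lower bounds also say nothing when $\varepsilon$ is much larger than $1/\Lambda$. We leave both points open.

## A Generalized Framework: Kernels and Unbounded Data

**Kernels.** The upper bounds hold in any separable Hilbert space, and so for kernel classifiers with $\mathsf K(x,x)\le1$. To see this, restrict $w$ to the first $n$ coordinates, project the data onto them, and let $n\to\infty$ by monotone convergence.

Kernel density estimation behaves differently from classification. For a pairwise independent sample, the empirical kernel mean has expected squared Hilbert-space error at most $1/m$. So $O(1/\varepsilon^2)$ such samples already give uniform error $\varepsilon$.

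**Unbounded data.** Theorem 1.2 extends to any $P$ with $\int\|x\|\,dP\le1$. Put $s(x)=1+\|x\|$ and $S=\int s\,dP\le2$. Draw a $t$-wise independent sample from $dQ=(s/S)\,dP$ and use weights $S/(m\,s(x_i))$.

The proof goes through with $v(x)=x/\|x\|$ and $h(x,u)=(\phi(R\|x\|u)-\phi(0))/(R\,s(x))$. There is one extra term, $(\phi(0)+\|w\|^2/k)\,\Delta(S/s)$. Its first factor is at most $Ckf(w)$, and $\mathbb E|\Delta(S/s)|\le2/\sqrt m$.

## B Related Works

**Coresets.** Munteanu et al. (2018) showed that unregularized logistic regression has no small coresets in general. Samadian et al. (2020) and Tolochinsky et al. (2022) gave dimension-dependent bounds under regularization. The closest works are Alishahi and Phillips (2024) and Alishahi et al. (2026). Both assume independent draws. They also obtain logarithmic dependence on the failure probability, which we do not claim. The second covers further regularizers and a wider class of smooth losses.

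**Limited independence.** Transferring moments from independent to $t$-wise independent sums is classical (Schmidt et al., 1995). Braverman et al. (2017) use chaining under limited independence in streaming. Kane et al. (2010) use Fourier mollification for a similar purpose. Diakonikolas et al. (2010) show that bounded independence fools halfspaces. There the dependence is among the coordinates of one point and the halfspace is fixed, whereas here the dependence is among points and the model may depend on the sample.

**Upper-bound techniques.** Gaussian perturbation of a linear model comes from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Lemma 2.2 is a Hölder change of measure of the kind used by Bégin et al. (2016) and Alquier and Guedj (2018). For $t=2$, an upper bound of exponential type can also be derived from the polynomial kernel method of Shalev-Shwartz et al. (2011). The sharp joint dependence on $t$ and $m$ comes from combining the change of measure with truncated chaining and deconvolution.

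**Lower-bound techniques.** The hidden-direction distribution is from Diakonikolas et al. (2017). Choosing it by $L^1$ duality follows Diakonikolas et al. (2021). Our estimate of $W_j$ is a samplewise low-degree computation as in Brennan et al. (2021). Selecting from pairs is what lets us apply the Boolean correction of O'Donnell and Zhao (2018) to continuous data.

## C A Standard Hash Family That Fails

The samples in Theorem 1.4 are designed to be bad. The usual affine hash family also has only inverse-polylogarithmic accuracy.

**Proposition C.1.** *Let $d=2r$, and let $P$ be uniform on the points $(1,z/\sqrt d)/\sqrt2$ for $z\in\{\pm1\}^d\cong\mathbb F_2^d$. Select $z_i=Mi+b$ for $i\in\mathbb F_2^r$, so that $m=2^r$. For every $M$ and $b$, hinge loss has $\mathrm{err}\ge c(\log m)^{-3/2}$.*

*Proof.* The sample lies in an affine hyperplane. So $\prod_{j\in S}z_j$ is constant on it for some set $S$ of size $s\ge1$. The sum $y=\sum_{j\in S}z_j$ is then constant modulo $4$ on the sample. It therefore misses a value $a$ with $|a|\le2$ and $P(y=a)\ge c/\sqrt s$.

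For $|\alpha|\le4$, the model $w_\alpha=\sqrt2\,(1+\alpha/\sqrt{sd},\,-\mathbf 1_S/\sqrt s)$ has loss $(y-\alpha)_+/\sqrt{sd}$, and $f(w_\alpha)\le C$. On the values that $y$ can take,

$$(y-a+2)_+-2(y-a)_++(y-a-2)_+=2\cdot\mathbf 1_{y=a}.$$

So one of $w_{a-2},w_a,w_{a+2}$ has error at least $c/(s\sqrt d)\ge c\,d^{-3/2}$. ∎

## References

- Alishahi, Phillips. No dimensional sampling coresets for classification. ICML 2024.
- Alishahi, Munteanu, Omlor, Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- Alquier, Guedj. Simpler PAC-Bayesian bounds for hostile data. *Machine Learning*, 2018.
- Bégin, Germain, Laviolette, Roy. PAC-Bayesian bounds based on the Rényi divergence. AISTATS 2016.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford, 2013.
- Braverman, Chestnut, Ivkin, Nelson, Wang, Woodruff. BPTree: an $\ell_2$ heavy hitters algorithm using constant memory. PODS 2017.
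- Brennan, Bresler, Hopkins, Li, Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
- Diakonikolas, Gopalan, Jaiswal, Servedio, Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
- Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- Diakonikolas, Kane, Pittas, Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- Kane, Nelson, Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.
- Langford, Shawe-Taylor. PAC-Bayes & margins. NIPS 2002.
- Ledoux, Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Munteanu, Schwiegelshohn, Sohler, Woodruff. On coresets for logistic regression. NeurIPS 2018.
- O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
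- O'Donnell, Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.
- Samadian, Pruhs, Moseley, Im, Curtin. Unconditional coresets for regularized loss minimization. AISTATS 2020.
- Schmidt, Siegel, Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 1995.
- Shalev-Shwartz, Shamir, Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- Tolochinsky, Jubran, Feldman. Generic coreset for scalable learning of monotonic kernels: logistic regression, sigmoid and more. ICML 2022.
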